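\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumptions}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}

\title{Wide Physics-Informed Neural Networks:\\ Global Minimality of the Residual Loss by a Rank Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual loss of a Physics-Informed Neural Network (PINN) is non-convex, and its critical points need not be global minima. The main theorem of Hosseini Dashtbayaz, Farhani, Wang and Ling states that, in a two-layer PINN with at least as many neurons as collocation points, a critical point that is non-degenerate in the output layer has zero loss. Their proof constructs full-rank weights, shows by analyticity that such weights are dense, and applies the implicit function theorem. We replace these three steps by the inequality $\rank(M^\top M)\le\rank M$. The resulting proof takes a few lines and needs none of the original conditions on the data or on the shape of the activation. We also observe that the original non-degeneracy hypothesis, read literally, can never hold. Our proof works under a weaker hypothesis, and a separate elementary argument shows that this one can be met at every admissible width.
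\end{abstract}

\section{Introduction}
PINNs \cite{raissi} turn a differential equation into a training problem. Given a linear differential operator $\mathcal D$ and an equation $\mathcal D[u]=f$ on $\Omega\subset\mathbb R^d$, one picks collocation points $x^1,\dots,x^N\in\Omega$ and fits a network $\hat u$ by minimizing the residual loss
\begin{equation}\label{eq:loss}
\phi_r=\sum_{i=1}^N\bigl(\mathcal D[\hat u](x^i)-f(x^i)\bigr)^2 .
\end{equation}
Gradient methods seek critical points of this loss, so it is natural to ask when a critical point satisfies the equation at all $N$ points.

Hosseini Dashtbayaz et al.\ \cite[Theorem 2]{source} give a sufficient condition for two-layer networks. Under assumptions on the data and the activation, it is enough that the width $n_1$ be at least $N$ and that the Hessian in the output layer be non-singular. Their argument is adapted from Nguyen and Hein \cite{nh}. Most of it deals with the possibility that the hidden features are rank deficient at the given point: the point is perturbed to one of full rank, and the conclusion is recovered in a limit.

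This possibility is already excluded by the hypothesis. The vector of residuals has the form $r=MW_2-y$, where $W_2$ holds the output weights and $M$ is an $N\times n_1$ matrix that does not depend on them. Hence
\begin{equation}\label{eq:derivs}
\nabla_{W_2}\phi_r=2M^\top r,\qquad \nabla^2_{W_2}\phi_r=2M^\top M .
\end{equation}
If the Hessian is non-singular, then $\rank M\ge n_1\ge N$, so the $N$ rows of $M$ are independent. If the gradient also vanishes, then $M^\top r=0$, and therefore $r=0$. This is the whole proof.

Our contributions are the following. (1) We prove the main theorem of \cite{source} by this rank count, in any input dimension and under weaker hypotheses. (2) We show that the literal hypothesis of that theorem is empty, and that the weaker condition $\rank\nabla^2_{W_2}\phi_r\ge N$ is sufficient, is attainable at every width $n_1\ge N$, and cannot be lowered to $N-1$. In doing so we also prove the existence of zero-loss networks, which \cite{source} presents as the consequence of its theorem. The proof in (1) does not depend on the existence argument.

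\section{Related Works}
\subsection{Wide Neural Networks}
It is classical that full-rank hidden features force zero loss at a critical point; see Yu and Chen \cite{yu} and \cite[Lemma 3.5]{nh}. The last step of our proof is this fact. To reach it from non-degeneracy, Nguyen and Hein \cite[Section 4]{nh} use an explicit construction, the zero sets of analytic functions, the implicit function theorem and a passage to the limit. Golikov's exposition \cite{golikov} follows the same route, and notes that stationarity in the lower layers is never used. The Gram form of a least-squares Hessian is standard, and rank bounds have been used to show that the Hessians of neural networks are singular \cite{poggio,singh}. What we add is the observation that such a bound makes the perturbation argument unnecessary. We know of no earlier proof of the theorem along these lines.

\subsection{Activation Functions and Interpolation}
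Hornik \cite{hornik} proved universal approximation for bounded non-constant activations. Pinkus \cite[Theorem 5.1]{pinkus} shows that $N$ neurons with a continuous non-polynomial activation interpolate any data at $N$ distinct points. Our existence result is a variant of these facts for the residual loss. Its proof follows the familiar strategy of showing that an annihilator of all neurons is zero \cite{cybenko,hornik,pinkus}, which we carry out with one integration.

\subsection{Physics-Informed Neural Networks}
The closest work is \cite{source}, whose Theorem 1 is the full-rank criterion for PINNs. Esteve-Yag\"ue et al.\ \cite[Corollary 1]{esteve} state a Hilbert-space form of that criterion, with the range condition as a hypothesis. Langer \cite{langer} realizes minimizers of collocation losses by finite networks through Hermite interpolation. His result allows non-linear equations and boundary terms, and uses a larger width. Lyu \cite{lyu} gives positivity criteria for the limiting tangent kernel of PINNs with smooth non-polynomial activations.

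\section{Global Minima of the Residual Loss}\label{sec:main}
This section states the theorem and the stronger form that our argument gives. The proofs are written out in Appendix \ref{app:main}.

\subsection{Notation and Setup}
A two-layer network of width $n_1$ is a function
\[
\hat u(x)=\sum_{j=1}^{n_1}v_j\,\sigma(w_j\cdot x+\beta_j)+b_2,\qquad x\in\mathbb R^d .
\]
Its first layer consists of $W_1=(w_1,\dots,w_{n_1})$ and $b_1=(\beta_1,\dots,\beta_{n_1})$. Its output layer consists of $W_2=(v_1,\dots,v_{n_1})^\top$ and $b_2\in\mathbb R$. We fix $k\ge1$, an activation $\sigma\in C^k(\mathbb R)$ and real coefficients $c_1,\dots,c_d$, not all zero, and we put
\[
\mathcal D=\sum_{\ell=1}^d c_\ell\frac{\partial^k}{\partial x_\ell^k},
\qquad p(\xi)=\sum_{\ell=1}^d c_\ell\,\xi_\ell^k\quad(\xi\in\mathbb R^d).
\]
The main text of \cite{source} takes $d=1$ and $c_1=1$, and its appendix treats general $d$. The loss $\phi_r$ of Eq.~\ref{eq:loss} is regarded as a function of $(W_1,b_1,W_2,b_2)$. It is non-negative, so each of its zeros is a global minimum.

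\subsection{The Loss as a Function of the Output Layer}
Let $y=(f(x^i))_{i=1}^N$. To a neuron with parameters $(w,\beta)$ we attach the column vector
\[
m(w,\beta)=\bigl(p(w)\,\sigma^{(k)}(w\cdot x^i+\beta)\bigr)_{i=1}^N ,
\]
and we let $M$ be the $N\times n_1$ matrix with columns $m(w_j,\beta_j)$.

\begin{lemma}\label{lem:quad}
With $r=MW_2-y$, we have $\phi_r=\|r\|^2$ and $\nabla_{W_2}\phi_r=2M^\top r$. The Hessian in $W_2$ is $H=2M^\top M$, and the Hessian in $(W_2,b_2)$ is $\operatorname{diag}(H,0)$.
\end{lemma}

\subsection{Critical Points of Wide PINNs}
The rank of $H$ suffices to certify a stationary output layer.

\begin{theorem}\label{thm:rank}
At any parameter value where $\nabla_{W_2}\phi_r=0$ and $\rank H\ge N$, we have $\phi_r=0$.
\end{theorem}

To compare this with the original statement, we recall its hypotheses.

\begin{definition}[\cite{nh,source}]
A critical point is \emph{non-degenerate on} a set $S$ of variables if the matrix of second derivatives in the variables of $S$ is invertible there.
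\end{definition}

\begin{assumption}[\cite{source}]\label{ass}
The points $x^1,\dots,x^N$ are distinct. The function $\sigma^{(k)}$ is continuous, strictly increasing and bounded, and $\inf\sigma^{(k)}=0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $n_1\ge N$. Every critical point of $\phi_r$ that is non-degenerate on $\{W_2,b_2\}$, or merely on $\{W_2\}$, has zero loss and is therefore a global minimum. This holds with or without Assumptions \ref{ass}.
\end{theorem}

Theorem 2 of \cite{source} is the case of $\{W_2,b_2\}$ under Assumptions \ref{ass}.

\begin{remark}
The operator $\mathcal D$ annihilates the constant $b_2$, which accounts for the zero block in Lemma \ref{lem:quad}. Consequently no point is non-degenerate on $\{W_2,b_2\}$, and the literal statement of \cite{source} is vacuous. Our argument does not rely on this defect. Non-degeneracy on $\{W_2\}$ is the natural repair, but since $\rank H\le N$ it is still impossible when $n_1>N$. Theorem \ref{thm:rank} is the version that has content at every width $n_1\ge N$, as the next section shows.
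\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:rank} uses only that the residual vector is affine in the output parameters. It therefore applies to networks of any depth with a linear output layer, and to any linear operator for which the residuals are defined. The output bias may be included as one more column of $M$. Squared residuals of linear boundary conditions may be included as more rows, in which case $N$ counts all rows.
\end{remark}

\section{On the Role of the Activation Function}
The shape of the activation played no part in Section \ref{sec:main}. It matters for a different question, namely whether $H$ can have rank $N$ at all. In \cite{source}, the existence of a zero of the loss is inferred from the rarity of degenerate critical points. That inference is unavailable, since every critical point is degenerate in $b_2$. We prove the conclusion directly in Appendix \ref{app:exist}.

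\begin{theorem}\label{thm:exist}
Suppose that $x^1,\dots,x^N$ are distinct, that $\sigma^{(k)}$ is bounded and non-constant, and that $n_1\ge N$. Then some first layer $(W_1,b_1)$ gives $\rank H=N$. For every such first layer and every $f$, some $W_2$ gives $\phi_r=0$. If $\sigma$ is also real analytic, then $\rank H=N$ for almost every first layer.
\end{theorem}

These zeros satisfy the hypotheses of Theorem \ref{thm:rank}. They are critical in all parameters whenever $\phi_r$ is differentiable, and they are non-degenerate on $\{W_2\}$ when $n_1=N$.

Assumptions \ref{ass} make $\sigma^{(k)}$ bounded and non-constant, so Theorem \ref{thm:exist} covers every activation allowed in \cite{source}. It also covers Sine, Cosine, Tanh, Sigmoid and Softplus for every $k\ge1$. Thus $\sigma^{(k)}$ need not be injective, either for zeros of the loss to exist or for non-degenerate critical points to be optimal. Our results do not address conditioning or training speed, so they are consistent with the empirical differences between activations reported in \cite{source}.

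\section{An Example}
The rank threshold in Theorem \ref{thm:rank} cannot be lowered, even for local minima under Assumptions \ref{ass}. We use the known device of an activation with a linear piece (see, e.g., \cite{yun}), applied here to $\sigma^{(k)}$.

Take $d=1$, $c_1=1$, the points $-1,0,1$, the values $y=(1,-2,1)^\top$, and any $n_1\ge3$. Let $\sigma^{(k)}$ be smooth and strictly increasing, with limits $0$ and $4$, and equal to $2+t$ for $t\in[-1,1]$. On the open set $U$ where $|w_j|+|\beta_j|<1$ for all $j$, the columns of $M$ are
\[
m(w_j,\beta_j)=w_j^k\bigl[(2+\beta_j)(1,1,1)^\top+w_j(-1,0,1)^\top\bigr].
\]
They are orthogonal to $y$, so $\phi_r=\|MW_2\|^2+6$ on $U$. Every point of $U$ with $W_2=0$ is thus a local minimum of loss $6$, while the global minimum is $0$ by Theorem \ref{thm:exist}. If $(w_1,\beta_1)=(\frac12,0)$ and $(w_2,\beta_2)=(\frac14,0)$, the first two columns are independent, and $\rank H=2=N-1$.

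The example also shows that Assumptions \ref{ass} alone do not make full-rank first layers dense. The density step of the perturbation proof needs a further hypothesis, and the appendix of \cite{source} invokes analyticity at that point. The rank count needs no such addition.

\section{Conclusion}
The residual loss of a linear equation is a least-squares problem in the output weights. Its Hessian there is a Gram matrix, so a non-degenerate critical point of a wide network already has full-rank features, and hence zero loss. The same argument shows that the useful hypothesis is a Hessian of rank $N$. For distinct collocation points and a bounded non-constant $\sigma^{(k)}$, this rank is attainable at every width $n_1\ge N$.

\appendix
\section{Proof of Theorems \ref{thm:rank} and \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
By the chain rule, $\mathcal D[\sigma(w\cdot x+\beta)]=p(w)\sigma^{(k)}(w\cdot x+\beta)$, and $\mathcal D[b_2]=0$. By linearity, $\mathcal D[\hat u](x^i)=(MW_2)_i$, so $\phi_r=\|r\|^2$. This does not depend on $b_2$. Replacing $W_2$ by $W_2+h$ turns it into
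\[
\|r+Mh\|^2=\|r\|^2+2h^\top M^\top r+h^\top M^\top Mh,
\]
which gives the gradient and both Hessians.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We have $N\le\rank(M^\top M)\le\rank M$, so the $N$ rows of $M$ are linearly independent. The equation $2M^\top r=\nabla_{W_2}\phi_r=0$ then forces $r=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A block-diagonal matrix is invertible only if its blocks are, so either hypothesis makes $H$ invertible. Thus $\rank H=n_1\ge N$, and Theorem \ref{thm:rank} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}
We first show that the available columns span the whole space.

\begin{lemma}\label{lem:span}
If $x^1,\dots,x^N$ are distinct and $s=\sigma^{(k)}$ is bounded and non-constant, then the vectors $m(w,\beta)$, for $(w,\beta)\in\mathbb R^d\times\mathbb R$, span $\mathbb R^N$.
\end{lemma}

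\begin{proof}
Let $z\in\mathbb R^N$ be orthogonal to all these vectors, and fix an index $j$. We show that $z_j=0$. A product of non-zero polynomials is non-zero, so there is $a\in\mathbb R^d$ with $p(a)\ne0$ and $\delta_i:=a\cdot(x^i-x^j)\ne0$ for all $i\ne j$. For $\alpha>0$ and $t\in\mathbb R$, take $w=\alpha a$ and $\beta=t-\alpha a\cdot x^j$. Dividing $z\cdot m(w,\beta)=0$ by $p(w)=\alpha^kp(a)$ gives
\[
z_j\,s(t)=-\sum_{i\ne j}z_i\,s(t+\alpha\delta_i).
\]
Choose $t_0<t_1$ with $s(t_0)\ne s(t_1)$. Subtract the identity at $t_0$ from the identity at $t_1$, and integrate over $0<\alpha<T$. Evaluating with an antiderivative of the continuous function $s$, we obtain
\[
T\,z_j\bigl(s(t_1)-s(t_0)\bigr)
=-\sum_{i\ne j}\frac{z_i}{\delta_i}\int_{t_0}^{t_1}\bigl(s(t+T\delta_i)-s(t)\bigr)\,dt .
\]
Since $s$ is bounded, the right side stays bounded as $T\to\infty$. Hence $z_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
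By Lemma \ref{lem:span}, we can choose $N$ neurons whose columns form a basis of $\mathbb R^N$. Choose the other $n_1-N$ neurons arbitrarily, so that $\rank M=N$. The identity $h^\top Hh=2\|Mh\|^2$ shows that $H=2M^\top M$ and $M$ have the same kernel, and hence the same rank. This proves the first claim. Whenever this rank is $N$, the system $MW_2=y$ is solvable, which proves the second.

If $\sigma$ is real analytic, then $\det(MM^\top)$ is a real analytic function of $(W_1,b_1)$, and it is non-zero at the first layer just chosen. A real analytic function on $\mathbb R^n$ that is not identically zero vanishes only on a set of Lebesgue measure zero \cite{mityagin}. This gives the last claim, by the same reasoning as in \cite[Lemma 4.4]{nh}.
\end{proof}

\end{document}
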